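# ON THE NUMBER OF CRISES IN THE MINIMAL TIME CRISIS PROBLEM: A FINITENESS THEOREM *VIA* REGULARIZATION AND A STRUCTURALLY STABLE COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid optimality conditions for the minimal time crisis problem presuppose that an optimal trajectory leaves the constraint set only finitely many times. We prove this property for analytic control-affine systems with one bounded input that are feedback linearizable up to an uncontrolled part, provided that the constraint has a well-defined order at each boundary point. This covers every single-input linear system with a half-space constraint. The result holds for all initial conditions, finite horizons and terminal conditions, without transversality or normality, but gives no uniform bound. The proof combines a regularization, a monotonicity formula and a count of sign changes. We also show that the property is not generic in large dimension: in an open set of smooth systems, there is always an initial condition from which, on short horizons, every optimal trajectory has infinitely many crises.

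## 1. Introduction

This paper studies whether a trajectory that minimizes the time spent outside a set $K$ can leave $K$ infinitely often within a bounded time interval.

The minimal time crisis problem was introduced by Doyen and Saint-Pierre [9] for systems that cannot be kept in their constraint set; see [7] for an application in ecology. The cost accounts for the duration of the crises but not for their number, so nothing in the formulation prevents them from accumulating.

Let us review how this issue has been handled. The hybrid maximum principle [11] and its applications to the time of crisis [5, 6] require finitely many transverse crossings. Bayen, Boumaza and Rapaport [4] replaced transversality by the boundedness of a sequence of integrals attached to a regularization. They kept finiteness as a standing hypothesis ([4], Assumption 2.3) and set chattering aside. Aseev [1, 2] obtained necessary conditions with no hypothesis on the trajectory. His stationarity condition for the Hamiltonian makes the indicator of the crises a function of bounded variation, but only if the multiplier is normal. We know of no earlier result that deduces finiteness from the data for all trajectories, even for single-input linear systems.

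For classical time-optimal problems, the corresponding question is answered by bang-bang theorems such as Sussmann's [20]. That route is closed here. Between two crises the trajectory obeys a state constraint, and constraints of order three or more can force infinitely many contacts even for a chain of integrators ([18]; see also [13]). The crises must therefore be counted without counting the switches.

Our contribution has two parts.

- For analytic single-input systems that are linearizable up to an uncontrolled part, with a constraint of well-defined order, every locally optimal trajectory has finitely many crises (Thm. 5.1). The order is arbitrary, and no inward pointing condition is needed. Neither linearizability nor the condition on the order can simply be dropped (Rems. 5.3 and 6.4).
- In every sufficiently large dimension, there is an open set of smooth data for which some initial condition gives infinitely many crises on all short horizons, with free terminal state (Thm. 6.3). This is a counterpart of Kupka's theorem on Fuller extremals [15], obtained by a different mechanism and for globally optimal trajectories.

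Section 2 gives the hypotheses and a normal form. Section 3 constructs a covector up to a supposed accumulation time of crises. Section 4 treats the abnormal case, which is the main difficulty, and Section 5 concludes the proof of finiteness. Section 6 is devoted to the counterexample.

## 2. Definitions and reduction to a normal form

### 2.1. Notations and hypotheses

Let $f,g$ be smooth vector fields and $\varphi$ a smooth function on an open subset of $\mathbb R^n$. We set $K=\{\varphi\le0\}$ and consider

$$\dot x=f(x)+u\,g(x),\qquad u(t)\in[-1,1].\tag{2.1}$$

Vector fields act on functions by Lie derivation. The letters $c,C$ denote positive constants that may change from line to line. The rest of this section and Sections 3–5 use the following hypotheses.

**(H1)** The data $f,g,\varphi$ are real analytic.

**(H2)** Near each zero of $\varphi$, there are analytic coordinates $(\xi,z)\in\mathbb R^{n-d}\times\mathbb R^d$, $1\le d\le n$, in which (2.1) reads

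$$\dot\xi=e(\xi),\qquad \dot z_i=z_{i+1}\ \ (i<d),\qquad \dot z_d=a_0(\xi,z)+b_0(\xi,z)u,\qquad b_0\ne0.$$

**(H3)** For each zero $\bar x$ of $\varphi$, there is an order $r\ge1$ such that $gf^i\varphi\equiv0$ near $\bar x$ for $i<r-1$, and $gf^{r-1}\varphi(\bar x)\ne0$.

For $d=n$, (H2) is feedback linearizability [12]. The variable $\xi$ allows for time-dependent data and uncontrollable modes. For instance, the hypotheses hold in the positive quadrant for the harvested system $\dot x_1=x_1(1-x_2)$, $\dot x_2=x_2(x_1-2-u)$ with a threshold on either species: take $z=(\log x_1,1-x_2)$.

### 2.2. Crises of an optimal trajectory

The time of crisis of a trajectory on $[0,T]$ is $\Theta(x)=\int_0^T\mathbb 1_{K^c}(x(t))\,dt$.

**Definition 2.1.** A *crisis* is a connected component of $\{t\in[0,T]\,;\,\varphi(x(t))>0\}$. A trajectory is *locally optimal* if it minimizes $\Theta$ among the uniformly close trajectories on $[0,T]$ with the same two endpoints.

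Minimizers for any endpoint constraint or additional endpoint cost are locally optimal. Every crossing time in the sense of [4] is an endpoint of a crisis.

### 2.3. Normal form at an accumulation time

Until Theorem 5.1, we argue by contradiction and suppose:

**(A)** The pair $(x^*,u)$ is locally optimal, and its crises accumulate at $t=0$ from the right.

Any accumulation time can be brought to this form by a time translation and, if needed, a time reversal. Both preserve (H1)–(H3).

In the coordinates of (H2), $g\varphi=b_0\partial_{z_d}\varphi$. If this vanishes identically, then $gf\varphi=b_0\partial_{z_{d-1}}\varphi$, and so on. Hence $m:=d-r\ge0$, the function $\varphi$ depends only on $\eta:=(\xi,z_1,\dots,z_m)$ and $z_{m+1}$, and $\partial_{z_{m+1}}\varphi\neq0$. After possibly changing $z$ into $-z$, $\varphi$ has the sign of $y:=z_{m+1}-\chi(\eta)$ for an analytic $\chi$. With $y_i:=f^iy$, the system becomes

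$$\dot\eta=F(\eta)+yB,\qquad \dot y_i=y_{i+1}\ \ (0\le i<r),\qquad y_r:=v=a(x)+b(x)u.\tag{2.2}$$

Here $F=(e,z_2,\dots,z_m,\chi)$ and $B$ is the unit vector of $z_m$. If $m=0$, then $F=e$ and $B=0$. We may assume $b>0$, and we put $\alpha=a-b$, $\beta=a+b$.

We work on intervals $[0,\tau]$ so short that all trajectories involved stay in a compact part of the chart and close to $x^*$. Then $x^*$ is optimal on $[0,\tau]$ among all trajectories with its endpoints. Unless otherwise stated, functions are evaluated along $x^*$.

By Rolle's theorem, $y_i(0)=0$ for $i<r$, and

$$y_{r-1}\text{ has zeros in every interval }(0,t),\text{ but does not vanish identically there.}\tag{2.3}$$

Let $Y(t)=\max_{[0,t]}|y_{r-1}|$, so that $|y(t)|\le t^{r-1}Y(t)$. Let $\bar\eta$ solve $\dot{\bar\eta}=F(\bar\eta)$, $\bar\eta(0)=\eta(0)$. Gronwall's lemma gives

$$x^*(t)=(\bar\eta(t),0)+O(Y(t)).\tag{2.4}$$

The functions $\bar\alpha(t)=\alpha(\bar\eta(t),0)$ and $\bar\beta(t)=\beta(\bar\eta(t),0)$ are analytic.

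**Lemma 2.2.** *There is an integer $k\ge0$ such that, for small $t>0$:*

*(i) $\bar\alpha=-\gamma_-t^{k_-}(1+O(t))$ and $\bar\beta=\gamma_+t^{k_+}(1+O(t))$, with $\gamma_\pm>0$ and $\{k_-,k_+\}=\{0,k\}$;*

*(ii) $Y(t)\le C(|y_{r-1}(t)|+t^{k+1})$;*

*(iii) $\alpha<0<\beta$ at time $t$ if $y_{r-1}(t)=0$;*

*(iv) both $\{y\ne0,\ u\ne1\}$ and $\{y\ne0,\ u\ne-1\}$ have positive measure in $(0,t)$.*

*Proof.* By (2.3), $\bar\alpha(0)\le0\le\bar\beta(0)$. If both inequalities are strict, (i) and (ii) hold with $k=0$. Suppose $\bar\alpha(0)=0$, the other case being symmetric. The function $w(t)=\int_0^t(v-\alpha)$ is nondecreasing, and

$$y_{r-1}(t)=w(t)+\int_0^t\bar\alpha+O(tY(t)).$$

If $\bar\alpha\ge0$ near $0^+$, this gives $Y\le2(w+\int_0^t\bar\alpha)$ and then $y_{r-1}\ge Y/4$, contradicting (2.3). So (i) follows from analyticity. The same identity now gives $Y\le2w+Ct^{k+1}$ and $w\le|y_{r-1}|+Ct^{k+1}+CtY$, whence (ii). Item (iii) follows from (i), (ii) and (2.4).

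For (iv), take a component of $\{y_{r-1}\ne0\}$ with closure in $(0,t)$. We have $v>0$ on a set of positive measure near one of its ends, and $v<0$ on such a set near the other. By (iii), $u\ne-1$ on the first set and $u\ne1$ on the second. Finally, $v=0$ a.e. on $\{y=0\}$. $\square$

In particular, $u$ is not bang-bang with finitely many switches on any interval $(0,t)$.

## 3. Construction of a covector *via* regularization

We first recall Pólya's factorization [8] in the form that we need.

**Lemma 3.1.** *Let $(M_{ij}(t))_{0\le i,j<l}$ be bounded and measurable, with $M_{i,i+1}=1$ and $M_{ij}=0$ for $j>i+1$. On an interval $[0,\tau]$ depending only on $l$ and the bound, there is a Lipschitz lower triangular matrix $L=I+O(t)$ with the following property. If $d\hat p=M\hat p\,dt+(0,\dots,0,d\varrho)$ for a measure $\varrho$, then $\vartheta=L^{-1}\hat p$ satisfies*

$$\dot\vartheta_i=\rho_i\vartheta_{i+1}\ \ (i<l-1),\qquad d\vartheta_{l-1}=\rho_{l-1}\,d\varrho,$$

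*with continuous $\rho_i>0$.*

*Proof.* Factor the fundamental matrix, equal to $I$ at $0$, as $LU$ with $U$ unit upper triangular. Then $L^{-1}(ML-\dot L)=\dot UU^{-1}$. The right side is strictly upper triangular. The left side vanishes above the superdiagonal, on which its entries are $L_{i+1,i+1}/L_{ii}$. Finally, $\rho_{l-1}=1/L_{l-1,l-1}$. $\square$

Let $q$ and $p=(p_0,\dots,p_{r-1})$ be adjoint to $\eta$ and $(y_0,\dots,y_{r-1})$. Put $\sigma=p_{r-1}$ and $p_{-1}=\pi=q\cdot B$. For a measure $\mu$, the adjoint system is

$$\begin{aligned}\dot q&=-DF^\top q-\sigma\nabla_\eta v,\\ dp_0&=-(\pi+\sigma\,\partial_{y_0}v)\,dt+d\mu,\\ \dot p_i&=-p_{i-1}-\sigma\,\partial_{y_i}v\qquad(1\le i<r).\end{aligned}\tag{3.1}$$

Lemma 3.1, applied to $\hat p_i=(-1)^ip_{r-1-i}$, gives

$$\dot\vartheta_i=\rho_i\vartheta_{i+1}\ \ (i<r-1),\qquad d\vartheta_{r-1}=(-1)^r\rho_{r-1}(\pi\,dt-d\mu).\tag{3.2}$$

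Here $\vartheta_0$ has the sign of $\sigma$, and $(-1)^{r-1}\vartheta_{r-1}=p_0+O(t|p|)$. Looking at the first nonzero component of $\vartheta(t^\pm)$, we obtain:

$$\text{if }p(t^+)\ne0\text{ (resp. }p(t^-)\ne0),\text{ then }\sigma\text{ has a strict constant sign just after (resp. before) }t.\tag{3.3}$$

By Lemma 2.2 (iv), we can fix an arbitrarily small $\tau$ with $y(\tau)\ne0$ that is a density point of $\{u\ne(-1)^{r-1}\}$.

The next proof uses the regularization of [4], localized as in [3], and (3.4) contains the stationarity condition of [1]. The point to add is that the multiplier does not degenerate into an atom at $t=0$.

**Proposition 3.2.** *There are $\lambda\ge0$, a finite measure $\mu\ge0$ on $(0,\tau]$ carried by $\{y=0\}$, a constant $H_0$, and a right-continuous solution $(q,p)$ of (3.1) with bounded variation, such that almost everywhere*

$$\sigma u=|\sigma|,\qquad q\cdot F+\sum_{i=0}^rp_{i-1}y_i-\lambda\mathbb 1_{\{y>0\}}=H_0.\tag{3.4}$$

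*Moreover, $\lambda+|(q,p)(\tau)|=1$, and the $\xi$-component of $q(\tau)$ is zero.*

*Proof.* Let $G_\nu$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/\nu,\infty)$. In this proof, write $y^*$ for the value of $y$ along $x^*$. Among the trajectories issued from $x^*(0)$, let $(x^\nu,u^\nu)$ minimize

$$\int_0^\tau\big(G_\nu(y)+|y-y^*|^2\big)dt+\nu|x(\tau)-x^*(\tau)|^2.$$

The minimum is at most $\Theta(x^*)$, computed on $[0,\tau]$. By Fatou's lemma, any uniform cluster point $\tilde x$ has the endpoints of $x^*$ and satisfies $\Theta(\tilde x)+\int|\tilde y-y^*|^2\le\Theta(x^*)$. Thus $\tilde y=y^*$, and $\tilde x=x^*$ by (2.2). It follows that $x^\nu\to x^*$ uniformly, $u^\nu\to u$ weakly, and $G_\nu(y^\nu)\to\mathbb 1_{\{y^*>0\}}$ in $L^1$.

Apply Pontryagin's principle [21], normalized by $\lambda^\nu+|(q^\nu,p^\nu)(\tau)|=1$. It gives $\sigma^\nu u^\nu=|\sigma^\nu|$ and (3.1) along $x^\nu$, with $d\mu$ replaced by

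$$d\mu^\nu+2\lambda^\nu(y^\nu-y^*)\,dt,\qquad d\mu^\nu:=\lambda^\nu G_\nu'(y^\nu)\,dt.$$

The maximized Hamiltonian has derivative $2\lambda^\nu(y^\nu-y^*)\dot y^*$, which tends to zero uniformly. Since $\xi$ does not depend on the control, the $\xi$-component of $q^\nu(\tau)$ vanishes.

Set $m_\nu(t)=\mu^\nu([t,\tau])$. Gronwall's lemma gives $|(q^\nu,p^\nu)(t)|\le C(1+m_\nu(t))$, and therefore

$$(-1)^{r-1}\vartheta^\nu_{r-1}(t)=-m_\nu(t)+O(1+\tau\, m_\nu(t)).$$

As $\tau$ is small, there is $C_0$ such that $m_\nu(s)\ge C_0$ prevents $\vartheta^\nu_{r-1}$ from vanishing on $[0,s]$. By Rolle's theorem, $u^\nu$ is then bang-bang on $[0,s]$ with at most $r-1$ switches. This property passes to weak limits, and $u$ does not have it. Hence $\limsup_\nu m_\nu(s)\le C_0$ for every $s>0$.

Helly's theorem and a diagonal extraction give limits $\lambda,\mu,q,p$ with $\mu((0,\tau])\le C_0$. The relations pass to the limit because $v$ is affine in $u$. For large $\nu$, $\mu^\nu$ vanishes on any given compact subset of $\{y^*\ne0\}$. This locates the support of $\mu$ and, since $y^*(\tau)\ne0$, preserves the normalization. $\square$

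Define $P(t)=\sup_{(0,t]}|p_0|$ and $\pi_1=-q\cdot DF\,B$.

**Lemma 3.3.** *One has $|p_i(t)|\le Ct^iP(t)$ for $0\le i<r$. If $\lambda=0$, there are an integer $j\ge0$ and $\kappa\ne0$ such that, for small $t$,*

$$|\pi-\kappa t^j|+|t\pi_1-j\pi|\le C(t^{j+1}+t^rP),\tag{3.5}$$

$$\min\{p_0,\ (-1)^{r-1}\vartheta_{r-1}\}\ge P/4-Ct^{j+1}.\tag{3.6}$$

*Proof.* By (3.3) and Lemma 2.2 (iv), $p(0^+)=0$. Integrating (3.1) gives $|p_i|\le t^iP+Ct\sup_{(0,t]}|\sigma|$. Taking $i=r-1$ first, we obtain the first assertion.

Let $q_1,\dots,q_m$ be the components of $q$ along $z_1,\dots,z_m$. With $q_0=0$, we have $\pi=q_m$, $\pi_1=-q_{m-1}-q_m\partial_{z_m}\chi$, and

$$\dot q_i=-q_{i-1}-q_m\partial_{z_i}\chi-\sigma\,\partial_{z_i}v.$$

The terms in $\sigma$ contribute $O(\int_0^t|\sigma|)=O(t^rP)$ to the solution.

Suppose that $(q_1,\dots,q_m)(0)\ne0$, and let $j$ be the least index with $q_{m-j}(0)\ne0$. Successive integrations show that the solution without the terms in $\sigma$ satisfies

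$$q_m=\kappa t^j+O(t^{j+1}),\qquad -tq_{m-1}=j\kappa t^j+O(t^{j+1}),\qquad \kappa=\frac{(-1)^jq_{m-j}(0)}{j!}.$$

This proves (3.5). Next, both $p_0$ and $(-1)^{r-1}\vartheta_{r-1}$ equal $\mu((0,t])+O(t^{j+1}+tP)$. Hence $P\le2\mu((0,t])+Ct^{j+1}$, and (3.6) follows.

It remains to exclude the case $(q_1,\dots,q_m)(0)=0$, which includes $m=0$. The same computation then gives $(-1)^{r-1}\vartheta_{r-1}\ge P/4$. This holds on all of $(0,\tau]$, because the constants now depend only on the data. If $P\not\equiv0$, then (3.2) gives $(-1)^{r-1}\sigma>0$ just before $\tau$, against the choice of $\tau$. So $p$ and $q_1,\dots,q_m$ vanish identically, which contradicts the normalization when $\lambda=0$. $\square$

## 4. Properties of abnormal covectors

In this section, $\lambda=0$. The count of sign changes in Section 4.2 breaks down where the state and the covector vanish together. We first exclude such times.

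### 4.1. A monotonicity formula

Set $\tilde H=H_0-q\cdot F$. This function is Lipschitz and equals $\sum_{i=0}^rp_{i-1}y_i$ almost everywhere. In the spirit of Pohozaev's identity [17], we associate with the dilations centered at $t=0$ the quantity

$$Q(t)=t\tilde H+\sum_{i=0}^{r-1}(j+1+i)\,p_iy_i.$$

**Lemma 4.1.** *The function $Q$ is Lipschitz, $Q(0)=0$, and for almost every small $t$,*

$$\dot Q\ge|\sigma|\,(ct^k-CY)-C(t^{j+1}+t^rP)\,|y|.\tag{4.1}$$

*Proof.* Since $y\,d\mu=0$, each $p_iy_i$ is Lipschitz, with derivative $p_iy_{i+1}-p_{i-1}y_i-\sigma y_i\partial_{y_i}v$. Also, $\tilde H$ has derivative $\pi_1y+\sigma\nabla_\eta v\cdot F$. Summing, we get

$$\dot Q=\sigma\Big[(j+r+1)v+t\,\nabla_\eta v\cdot F-\sum_{i=0}^{r-1}(j+1+i)\,y_i\,\partial_{y_i}v\Big]+(t\pi_1-j\pi)\,y.$$

Where $\sigma>0$, we have $u=1$, and by (2.4) the bracket equals $(j+r+1)\bar\beta+t\dot{\bar\beta}+O(Y)$. Where $\sigma<0$, the same holds with $\bar\alpha$. We conclude by Lemma 2.2 (i) and (3.5). $\square$

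We call $t>0$ a *rest time* if $y_0(t)=\dots=y_{r-1}(t)=0$ and at least one of $p(t^-)$, $p(t^+)$ is zero.

**Proposition 4.2.** *There is no rest time near $0$.*

*Proof.* Let $t_2$ be a small rest time, so that $Q(t_2)=0$. No constant below depends on $t_2$.

*Step 1: good times.* Call $t$ *good* if $Y(t)\le\Lambda t^{k+1}$ and $P(t)\le\Lambda t^{j+1}$. The functions $Y,P$ are nondecreasing. By Lemma 2.2 (ii) and (3.6), we can therefore fix $\Lambda$ so large that, for every small $t'$ that is not good,

$$y_{r-1}\ne0\ \text{ on }[t',4t']\qquad\text{or}\qquad p_0\ge(t')^{j+1}\ \text{ on }[t',4t'].\tag{4.2}$$

Let $t_1$ be the supremum of the times in $(0,t_2)$ that are not good, with $t_1=0$ if there are none. If $t_1>0$, choose such a time $t'>t_1/2$. As $t_2$ is a rest time, (4.2) gives $t_2\ge4t'>2t_1$. Put

$$E=\int_{t_1}^{t_2}t^k|\sigma|\,dt.$$

*Step 2: lower bounds for $E$.* For a test function $\phi$, repeated integration by parts in (3.1) gives

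$$\Big|\int p_0\phi\,dt\Big|\le C\int|\sigma|\sum_{i<r}|\phi^{(i)}|\,dt,\qquad\Big|\int\phi\,(\pi\,dt-d\mu)\Big|\le C\int|\sigma|\sum_{i\le r}|\phi^{(i)}|\,dt.\tag{4.3}$$

Remove from $(t_1,t_2)$ the zeros of $y$ and the integer powers of $2$. Let $\mathcal J$ be the family of remaining components, and put $s_J=\sup J$. On $J\in\mathcal J$, the measure $\mu$ vanishes. By (3.5), $\pi$ has a constant sign there and $|\pi|\ge cs_J^j$. A fixed bump function rescaled to $J$ yields $\int_J|\sigma|\ge cs_J^j|J|^{r+1}$. Hence

$$\sum_{J\in\mathcal J}s_J^{j+k}|J|^{r+1}\le CE.\tag{4.4}$$

We also have

$$t_1^{j+k+r+1}\le CE.\tag{4.5}$$

Indeed, suppose $t_1>0$. In the first case of (4.2), $y$ has at most $r-1$ zeros in $(t_1,2t_1)$, and (4.4) applies. In the second case, use the first inequality of (4.3) with a bump on $(t_1,2t_1)$.

*Step 3: a Poincaré inequality.* We claim that

$$\int_{t_1}^{t_2}t^j|y|\,dt\le CE.\tag{4.6}$$

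The part over $(t_1,2t_1)$ is bounded by (4.5), since $|y|\le\Lambda t^{k+r}$ at good times.

Let $t\in(2t_1,t_2)$ with $y(t)\ne0$. Call an interval *rich* if it contains $t_2$ or at least $2r$ zeros of $y$. Let $\ell>0$ be the smaller of $t/2$ and the infimum of those $l$ for which $(t-l,t)$ and $(t,t+l)$ are both rich.

For such an $l\le t/2$, Rolle's theorem gives zeros $t^-<t<t^+\le t_2$ of $y_{r-1}$, within distance $l$ of $t$, such that every $y_i$, $i<r$, vanishes somewhere in $[t^-,t^+]$. On this interval, $Y\le Ct^{k+1}$. By Lemma 2.2 (i), either $v\ge-Ct^k$ throughout or $v\le Ct^k$ throughout. Either bound gives $|y_{r-1}|\le Ct^kl$ between the two zeros, and so $|y(t)|\le Ct^kl^r$. Thus

$$|y(t)|\le Ct^k\ell^r.$$

This also holds if $\ell=t/2$, because $t$ is good.

On the other hand, one of $(t-\ell/2,t)$ and $(t,t+\ell/2)$ is not rich. It lies in $(t_1,t_2)$ and meets some $J\in\mathcal J$ with $|J|\ge\ell/(4r+2)$. So $t$ is within distance $C|J|$ of $J$, and $t^j|y(t)|\le Cs_J^{j+k}|J|^r$. Integrating and using (4.4), we obtain (4.6).

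*Step 4: conclusion.* On $(t_1,t_2)$, (4.1) gives $\dot Q\ge ct^k|\sigma|-Ct_2\,t^j|y|$. On $(0,t_1)$, monotonicity gives $Y\le\Lambda t_1^{k+1}$ and $P\le\Lambda t_1^{j+1}$, so that $\dot Q\ge-Ct_1^{j+k+r+1}$. By (4.5) and (4.6),

$$0=Q(t_2)\ge(c-Ct_2)E.$$

For small $t_2$, this forces $E=0$. Then $t_1=0$ and $y\equiv0$ on $(0,t_2)$, contradicting (A). $\square$

### 4.2. Counting sign changes

The next argument is of Budan–Fourier type. Similar counts are classical for perfect splines [14] and cyclic feedback systems [16]. The idea here is that, for $r\ge2$, an atom of $\mu$ creates at most two sign changes, but can only sit at a multiple zero of $y$, which destroys at least two. Nothing is left to compensate for a crossing.

**Proposition 4.3.** *On some interval $(0,\tau')$, the zeros of $y$ are isolated, and $y$ changes sign at most $2r$ times.*

*Proof.* Suppose that zeros of $y$ accumulate at a small $t>0$ from one side. Then $y_i(t)=0$ for $i<r$, and zeros of $y_{r-1}$ accumulate on that side. By Lemma 2.2 (iii), $\sigma$ cannot have a strict constant sign there. By (3.3), $t$ is a rest time, which is excluded. So the zeros of $y$ are isolated, and $\mu$ consists of isolated atoms near $0$.

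Consider the vector

$$(\psi_0,\dots,\psi_{2r})=\big(y_0,\dots,y_{r-1},\ \vartheta_0,\dots,\vartheta_{r-1},\ (-1)^r\kappa\big).$$

Only $\psi_{2r-1}$ can jump. If $i<2r$ and $\psi_i(t^\pm)=0$, then on that side of $t$ the derivative $\dot\psi_i$ has the sign of $\psi_{i+1}$ wherever the latter is nonzero. For $i=r-1$, this follows from Lemma 2.2 (iii) and $\sigma u=|\sigma|$. For $i=2r-1$, (3.6) and (3.5) show that $\pi(t)$ has the sign of $\kappa$. The other cases are read from (2.2) and (3.2).

By downward induction, each $\psi_i$ has a strict constant sign on each side of each time. Moreover, if $\psi_i(t^-)=0$, then $\psi_i$ and $\psi_{i+1}$ have opposite signs just before $t$. If $\psi_i(t^+)=0$, they have the same sign just after $t$.

Let $V\in\{0,\dots,2r\}$ be the number of sign changes in this vector. It is locally constant outside a discrete set. We show that $V$ never increases, and that it decreases when $y$ changes sign.

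Fix $t$, and let $l$ be the number of leading entries that vanish at $t$. Between two entries that are continuous and nonzero at $t$, with only zeros in between, the count just after $t$ is the least possible. So it does not increase there. There are three cases.

- *No atom at $t$.* The leading zeros destroy $l$ sign changes, so $V(t^+)\le V(t^-)-l$. If $y$ changes sign, then $l\ge1$.
- *An atom at $t$, and $\psi_0,\dots,\psi_{2r-2}$ do not all vanish.* Then $r\ge2$, since $y(t)=0$. Continuity of $\tilde H$ gives $\mu(\{t\})\,y_1(t)=0$, so $l\ge2$. From the last nonzero entry among $\psi_0,\dots,\psi_{2r-2}$ onward, there are at most two sign changes just after $t$. Hence $V(t^+)\le V(t^-)-l+2$. If $l=2$, then $y$ does not change sign.
- *An atom at $t$, and $\psi_0,\dots,\psi_{2r-2}$ all vanish.* Then $V(t^-)\ge2r-1$ and $V(t^+)\le1$. Equality of the two counts requires that $r=1$ and that $\psi_1$ change sign. In that case $y$ does not change sign.

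Since $0\le V\le2r$, the result follows. $\square$

## 5. Finiteness of the number of crises

**Theorem 5.1.** *Under (H1)–(H3), every locally optimal trajectory of (2.1) on a compact time interval has finitely many crises.*

*Proof.* Otherwise, we may assume (A) and take the multiplier of Proposition 3.2. We first show that $y>0$ a.e. on some interval $(0,\tau')$. If $\lambda>0$, then by (3.4) the function $\mathbb 1_{\{y>0\}}$ agrees a.e. with a function of bounded variation. It is therefore a.e. constant near $0$, and the constant is $1$ by (A). If $\lambda=0$, the claim follows from Proposition 4.3 and (A).

Let $s\in(0,\tau')$ be a zero of $y$. In the slice $\{\xi=\xi(s)\}$, let $\mathcal R^-$ be the set reachable at time $s$ from $x^*(0)$. Let $\mathcal R^+$ be the set of states at time $s$ from which $x^*(\tau')$ can be reached at time $\tau'$.

Suppose that $x^*(s)$ is on the boundary of $\mathcal R^-$, resp. $\mathcal R^+$, in the slice. Pontryagin's principle then gives a nonzero solution $(p_{r-1},\dots,p_0,q_m,\dots,q_1)$ of (3.1) with $\mu=0$ and $\sigma u=|\sigma|$, on $[0,s]$, resp. $[s,\tau']$. After alternating the signs, Lemma 3.1 applies to this vector with $l=d$ and $\varrho=0$. The last component of $\vartheta$ that is not identically zero is constant. So $\sigma$ has at most $d-1$ zeros, and $u$ is bang-bang with at most $d-1$ switches on that interval.

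By Lemma 2.2 (iv), this is impossible on $[0,s]$. It is also impossible on $[s,\tau']$ once $s$ is small enough. For such a zero $s$, the point $x^*(s)$ is interior to $\mathcal R^-\cap\mathcal R^+$. Some trajectory with the endpoints of $x^*$ on $[0,\tau']$ thus satisfies $y(s)<0$. Its time of crisis is less than $\tau'$, which contradicts optimality. $\square$

**Corollary 5.2.** *Consider $\dot x=Ax+\mathbf a+u\mathbf b$, $|u|\le1$, with $K=\{\mathbf c\cdot x\le s\}$. For all $A,\mathbf a,\mathbf b,\mathbf c,s$ and every finite horizon, each locally optimal trajectory has finitely many crises.*

*Proof.* If $\mathbf c\cdot A^i\mathbf b=0$ for all $i$, then $\mathbf c\cdot x(t)$ is analytic and the result is clear. Otherwise (H3) holds. Let $d$ be the dimension of the controllable subspace, and let $\xi$ be the class of $x$ modulo this subspace. Choose a linear form $z_1$ that vanishes on $\mathbf b,\dots,A^{d-2}\mathbf b$ but not on $A^{d-1}\mathbf b$. The coordinates $\xi$ and $z_i=f^{i-1}z_1$ give (H2). $\square$

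**Remark 5.3.** Hypothesis (H2) cannot be omitted. Take $\dot x_1=x_2$, $\dot x_2=u$, $\dot x_3=x_1^2$ and $\varphi=x_2$, which satisfy (H1) and (H3). A nontrivial solution of Fuller's problem [22], followed until $(x_1,x_2)=0$, is the only trajectory with its endpoints and duration, by strict convexity. It is therefore optimal, and $x_2$ changes sign infinitely often.

## 6. Example of structurally stable chattering

The previous example relies on a terminal constraint and on special data. We now consider the problem of [4], with free terminal state, for arbitrary smooth data. On short horizons, optimal trajectories exist by compactness and lower semicontinuity.

### 6.1. A model problem

For a small $\varepsilon>0$, consider the following system in $\mathbb R^4$, started at the origin:

$$\dot\xi_1=1,\quad\dot\xi_2=0,\quad\dot\zeta=u,\quad\dot w=\zeta+6\varepsilon\xi_1,\qquad\hat\varphi=\xi_2+w^2+\xi_1^2\zeta^2-\varepsilon^2\xi_1^4.\tag{6.1}$$

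The functions $Z=\zeta/t$ and $W=w/t^2$ are bounded by $1$, and

$$t\dot Z=u-Z,\qquad t\dot W=Z-2W+6\varepsilon,\qquad\hat\varphi=t^4(W^2+Z^2-\varepsilon^2).$$

Let $D_\rho=\{W^2+Z^2\le\rho^2\}$. The model has two properties.

**(M1)** In $D_{2\varepsilon}$, one has $t\dot W\ge\varepsilon$. So no trajectory stays in $D_{2\varepsilon}$ on an interval $(0,\tau)$.

**(M2)** Every point $(W_1,Z_1)\in D_{2\varepsilon}$ can be reached at any time $t_1>0$ by a trajectory that spends a time at least $ct_1$ in $D_{\varepsilon/2}$.

To prove (M2), take $w(t)=\varepsilon t_1^2\phi(t/t_1)$, where $\phi$ is the piecewise cubic Hermite interpolant for which $(\phi,\phi')$ equals $(0,0)$, $(0,3)$ and $(W_1/\varepsilon,\,6+Z_1/\varepsilon)$ at $0$, $1/2$ and $1$. The control $u=\varepsilon(\phi''-6)$ is admissible for small $\varepsilon$, and $(W,Z)=0$ at time $t_1/2$.

Write $X_0=f$, $X_1=g$, and $X_\omega=X_{\omega_1}\cdots X_{\omega_l}$ for a word $\omega$ of length $|\omega|=l$ in the letters $0,1$. Let $c_\omega$ be the corresponding derivative of $\hat\varphi$ at the origin for (6.1). We say that a smooth system *matches the model to order $N$ at $x_0$* if $X_\omega\varphi(x_0)=c_\omega$ for all $|\omega|<N$.

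For the trajectory $x_u$ issued from $x_0$, put $\Phi_u=\varphi(x_u)$. Let $R_u$ be the difference between $\Phi_u$ and the value of $\hat\varphi$ for the same control.

**Lemma 6.1.** *Suppose that the system matches the model to order $N\ge5$. For small $t$, uniformly in the controls:*

*(i) $R_u=O(t^N)$ and $\dot R_u=O(t^{N-1})$, while $\ddot R_u=O(t^{N-2})$ on intervals where $u$ is constant;*

*(ii) $|R_u(t)-R_{u'}(t)|\le Ct^{N-1}\|u-u'\|_{L^1(0,t)}$;*

*(iii) if $u,u'$ give the same $(\zeta,w)$ at time $t_1$ and agree afterwards, then $|\Phi_u(t)-\Phi_{u'}(t)|\le Ct_1^3t^{N-3}$ for $t\ge t_1$.*

*Proof.* Put $u_0=1$ and $u_1=u$. For a smooth function $\phi$, the Chen–Fliess expansion [10] reads

$$\phi(x(t))=\sum_{|\omega|<N}X_\omega\phi(x(s))\int du_\omega+\sum_{|\omega|=N}\int X_\omega\phi(x(\tau_1))\,du_\omega,$$

where $du_\omega=\prod_iu_{\omega_i}(\tau_i)\,d\tau_i$ is integrated over $s<\tau_1<\dots<\tau_{|\omega|}<t$. The Lie derivatives of $\hat\varphi$ of order at least five vanish identically. So $R_u$ is the last sum for $s=0$ and $\phi=\varphi$, which gives (i) and (ii).

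For (iii), the iterated integrals of length at most two are functions of $(t,\zeta,w)$. Hence $x_u-x_{u'}=O(t_1^3)$ from time $t_1$ on. Expanding $X_\omega\varphi$ from $0$ shows that its values at $x_u(t_1)$ and $x_{u'}(t_1)$ agree with the same model value up to $O(t_1^{N-|\omega|})$. Now expand $\varphi$ from $s=t_1$. The words with $|\omega|\le N-3$ contribute $O(t_1^{N-|\omega|}t^{|\omega|})$ to the difference, and the others contribute $O(t_1^3t^{N-2})$. $\square$

### 6.2. Persistence of infinitely many crises

**Proposition 6.2.** *There are $\varepsilon>0$ and $N$ with the following property. If a smooth system matches the model to order $N$ at $x_0$, then for all small $T$, every minimizer of $\Theta$ from $x_0$ with free terminal state spends positive time both in $K$ and in $K^c$ during each interval $(0,\tau)$. In particular, it has infinitely many crises.*

*Proof.* We fix small absolute constants $\varepsilon$, then $\gamma\ll\varepsilon^2$, then $h\ll\gamma$. We choose $N\ge8$ with $(1+h)^{N-7}\ge1+1/h$. The horizon $T$ is chosen last, depending on the system. In this proof, the constants in $O(\cdot)$ are absolute.

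Let $u$ be optimal. By Lemma 6.1 (i), $\Phi_u\le0$ implies $(W,Z)\in D_{2\varepsilon}$. Also, for any control, $(W,Z)\in D_{\varepsilon/2}$ implies that the state is in $K$. The assertion about $K^c$ thus follows from (M1).

Suppose that $\Phi_u>0$ a.e. on some interval $(0,t_1)$, with $t_1\le T$ maximal. By (M2) and optimality, $t_1<T$, and so $\Phi_u(t_1)\le0$. Using (M2), we replace $u$ on $[0,t_1]$ by a control that reaches the same $(\zeta,w)$ and spends a time at least $ct_1$ in $K$. This slightly perturbs the later motion. We repair it by short inward corrections, as in Soner's construction of neighboring feasible trajectories [19].

Let $s_i=t_1(1+h)^i$ and $\delta_i=t_1^3s_i^{N-7}$, so that $\sum_{l<i}\delta_l\le h\delta_i$. Fix $i$ with $s_i<T$, and write $s=s_i$, $\delta=\delta_i$, $I=[s_i,s_{i+1}]\cap[0,T]$. Let $\varsigma=\pm1$ be the sign of $Z(s)$, chosen arbitrarily if $Z(s)=0$. On $I$, the new control $\tilde u$ equals $-\varsigma$ until $\Delta(t):=\int_s^t|\tilde u-u|$ reaches $\delta$, and equals $u$ afterwards. Then, on $I$,

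$$\tilde\zeta-\zeta=-\varsigma\Delta+O(h\delta),\qquad\tilde w-w=O(hs\delta).$$

By Lemma 6.1 (ii) and (iii), $|R_{\tilde u}-R_u|\le Cs^4\delta$ on $I$. Since $\delta\le s^3$, we obtain for small $T$

$$\Phi_{\tilde u}-\Phi_u=-2t^3\varsigma Z\Delta+O(hs^3\delta).\tag{6.2}$$

Call $t\in I$ *lost* if $\Phi_u(t)\le0<\Phi_{\tilde u}(t)$. At a lost time, both values are $O(s^3\delta)$. If $I$ contains such a time, then $W^2+Z^2=\varepsilon^2+O(h)$ on $I$ for both controls. We distinguish two cases.

*Case $|Z(s)|\ge\gamma$.* Then $\varsigma Z\ge\gamma/2$ on $I$, and by (6.2) no time is lost once $\Delta=\delta$. Before that, $\tilde u$ is constant with $|\tilde u|=1$. Direct differentiation and Lemma 6.1 (i) give $\ddot\Phi_{\tilde u}=2t^2+O(\varepsilon t^2)\ge s^2$. So the lost times have measure $O(\sqrt{s\delta})$.

*Case $|Z(s)|<\gamma$.* Then $|W|\ge\varepsilon/2$ on $I$, and

$$\dot\Phi_u=t^3\big[4(W^2+Z^2-\varepsilon^2)+2W\,t\dot W+2Z(u-Z)\big]+\dot R_u.$$

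By (M1), $\operatorname{sign}(W)\,\dot\Phi_u\ge t^3(\varepsilon^2-O(\gamma))\ge\varepsilon^2s^3/2$. So the lost times have measure $O(\delta)$, hence again $O(\sqrt{s\delta})$.

The total loss is at most

$$C\,t_1^{3/2}\sum_{s_i<T}s_i^{(N-6)/2}\le Ct_1^{3/2}.$$

For small $T$, this is less than the gain $ct_1$, which contradicts optimality. $\square$

**Theorem 6.3.** *Let $N$ be as above and $n\ge2^N-1$. In $\mathbb R^n$, there are linear vector fields $f^0,g^0$, a nonzero linear form $\varphi^0$ and a closed ball with the following property. For all smooth $(f,g,\varphi)$ sufficiently $C^N$-close to $(f^0,g^0,\varphi^0)$ on this ball, there is an initial condition $x_0\in\partial K$ such that, for all small $T$, every optimal trajectory with free terminal state has infinitely many crises.*

*Proof.* Index $2^N-1$ coordinates by the words of length less than $N$, and let any further coordinates be constant. Take

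$$\varphi^0=x_\emptyset,\qquad\dot x_\omega=x_{0\omega}+u\,x_{1\omega},$$

with the convention $x_\omega=0$ for $|\omega|=N$. For this system, $X_\omega\varphi^0=x_\omega$.

Take the unit ball centered at the point $\bar c$ with coordinates $c_\omega$ and further coordinates zero. For nearby data, the map $\Gamma(x)=(X_\omega\varphi(x))_{|\omega|<N}$ satisfies $|\Gamma(x)-x|\le1/2$ on the section of the ball where the further coordinates vanish. Brouwer's theorem, applied to $x\mapsto\bar c+x-\Gamma(x)$, gives $x_0$ with $\Gamma(x_0)=\bar c$. Proposition 6.2 applies at $x_0$. $\square$

**Remark 6.4.** Proposition 6.2 applies to (6.1) itself. This system satisfies (H1) and (H2), and $\nabla\hat\varphi$ never vanishes. Thus (H3) cannot be replaced in Theorem 5.1 by smoothness of $\partial K$, even for linear dynamics and a polynomial constraint.

## 7. Conclusion

Under (H1)–(H3), the finiteness of the set of crossing times assumed in [4] follows from the data, even for abnormal trajectories. The theorem does not limit the contacts with $\partial K$ from inside. No such limit is possible, since any trajectory that stays in $K$ is optimal. In large dimension, finiteness for all initial conditions cannot be recovered by perturbing the data. Theorem 6.3 provides only one initial condition for each system, and its dimension has not been optimized.

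Three questions are not settled here. We do not know whether the number of crises in Corollary 5.2 is bounded independently of the endpoints. Our count of sign changes uses a single input and a single constraint, so linear systems with several inputs or a polyhedral set $K$ remain open. Finally, the smallest dimension in which Theorem 6.3 holds is unknown.
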